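# On Efron's monotonicity theorem for heavy tails and the threshold σ = 1/2 in stable Poisson-Kingman models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efron's theorem states that independent log-concave random variables, conditioned on their sum, are stochastically increasing in that sum. We prove a counterpart for heavy tails. If two or more independent copies of a nonnegative variable $X$ without exponential moments have this property, then $\mathbb{E}\sqrt X=\infty$. Conversely, if $\log X$ has a log-concave density and $\mathbb{E}\sqrt X=\infty$, then any number of copies have it. A second sufficient condition covers lattice distributions and Lévy densities. For σ-stable Poisson-Kingman models we show that each of the following holds if and only if $\sigma\le 1/2$: the unnormalized atoms can be coupled so as to increase with the total mass; given $k\geq2$ clusters, the cluster sizes increase stochastically with the sample size; given the total mass, the stick-breaking variables have the inverse Gamma form found by Favaro, Lomeli, Nipoti and Teh. For $\sigma>1/2$ we identify the critical mass up to which the atoms increase.

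**AMS 2000 subject classifications:** Primary 60E15, 60G57; secondary 62F15.

**Keywords and phrases:** Bayesian nonparametrics, Efron's theorem, Gibbs-type prior, heavy tail, negative association, stick-breaking, stochastic order.

## 1. Introduction

Many priors in Bayesian nonparametrics are obtained by normalizing the jumps of a completely random measure, and they are often handled through a stick-breaking representation. See, e.g., Perman et al. [17] and Ishwaran and James [9]. A central family consists of the σ-stable Poisson-Kingman models of Pitman [18], which are the Gibbs-type priors with index $\sigma\in(0,1)$ of Gnedin and Pitman [8]. Each of them is a mixture of a single family of laws, namely those of the σ-stable jumps conditioned on their sum.

Favaro et al. [6] showed that, for rational $\sigma\le1/2$ and conditionally on the total mass, the stick-breaking variables of these models have the form

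$$\frac{X}{X+Y},\tag{1}$$

where $Y$ is an inverse Gamma variable independent of $X$. Their computations with G-functions led them to expect that this form fails for $\sigma>1/2$. On the other hand, James [10] gave a representation of the normalized generalized Gamma process that is valid for every σ. This raises the question of whether the models themselves change at $\sigma=1/2$. They do, and the change is an instance of a general phenomenon for independent variables conditioned on their sum.

Efron [4] proved that independent variables with log-concave densities are stochastically increasing in their sum. Joag-Dev and Proschan [12] deduced that, given the sum, they are negatively associated. Saumard and Wellner [21] gave criteria for two variables. Log-concavity forces exponential tails, and much less is known without them. Liggett [15] found sufficient conditions for integer-valued variables and verified them for weights given by $d$-ary Catalan numbers. See also Luczak and Winkler [16]. Rafferty et al. [19] showed that the property fails for subexponential weights on the integers that have finite mean or are asymptotic to $cn^{-b}$ with $3/2<b\le2$, and gave evidence that it holds for the weights $n^{-b}$ with $b<3/2$. Fajfrová et al. [5] proved that a particular particle system is both monotone and condensing, which gives a further heavy-tailed example.

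In this paper we identify the moment condition behind these examples. Call $X\geq 0$ *heavy-tailed* if $\mathbb{E}e^{\lambda X}=\infty$ for all $\lambda>0$. Our main result, which combines Theorems 2 and 3, is the following.

> *Let $X$ be heavy-tailed, let $\log X$ have a log-concave density, and let $k\ge2$. Then $k$ independent copies of $X$ are stochastically increasing in their sum if and only if $\mathbb{E}\sqrt X=\infty$.*

The necessity holds for every heavy-tailed distribution. The sufficiency rests on a reduction to two variables, which replaces the closure under convolution used by Efron. For σ-stable Poisson-Kingman models the condition $\mathbb{E}\sqrt X=\infty$ reads $\sigma\le1/2$.

Section 2 recalls the models and defines Efron's property. Section 3 contains the general theorems, and Section 4 applies them to Poisson-Kingman models and settles the range of (1). Section 5 discusses consequences and open problems. Two auxiliary lemmas are proved in the Appendix.

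## 2. Poisson-Kingman models and Efron's property

Throughout, "increasing" and "decreasing" are meant in the weak sense, and vectors are ordered coordinatewise.

By a Lévy density we mean a continuous $\rho:(0,\infty)\to(0,\infty)$ with $\int\rho=\infty$ and $\int\min(1,x)\rho(x)dx<\infty$. Let $J_1\ge J_2\ge\cdots$ be the points of a Poisson process with intensity ρ. Independently, let $(Z_i)_{i\ge1}$ be i.i.d. with nonatomic law $\mathcal P_0$ on a Polish space. Then $\tilde\mu=\sum_iJ_i\delta_{Z_i}$ is a completely random measure with finite total mass $T$.

The σ-stable case is $\rho_\sigma(x)=\sigma x^{-1-\sigma}/\Gamma(1-\sigma)$. Its total mass $T_\sigma$ has Laplace transform $e^{-\lambda^\sigma}$. The density $f_\sigma$ of $T_\sigma$ is smooth on $[0,\infty)$, positive on $(0,\infty)$, and asymptotic to $\rho_\sigma$ at infinity. The σ-stable Poisson-Kingman model $\tilde P_{\sigma,h}$ is $\tilde\mu/T$ after a change of measure with density $h(T)$. The choices $h(t)\propto t^{-\theta}$ and $h(t)\propto e^{-\lambda t}$ give the two parameter Poisson-Dirichlet process and the normalized generalized Gamma process.

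Given $T=t$, the first jump in size-biased order has density

$$p_t(x)=\frac{\sigma x^{-\sigma}f_\sigma(t-x)}{\Gamma(1-\sigma)\,t f_\sigma(t)},\qquad 0<x<t,\tag{2}$$

and the subsequent jumps are generated in the same way from the remaining mass. See Perman et al. [17] and Pitman [18]. Let $q_t$ be the quantile function of (2), and let $(U_i)_{i\geq1}$ be i.i.d. uniform on $(0,1)$, independent of $(Z_i)_{i\ge1}$. Put $R_0(t)=t$ and

$$W_i(t)=q_{R_{i-1}(t)}(U_i),\qquad R_i(t)=R_{i-1}(t)-W_i(t),\qquad V_i(t)=\frac{W_i(t)}{R_{i-1}(t)}.\tag{3}$$

The $V_i(t)$ are the stick-breaking variables, and the law of $\tilde\mu_t=\sum_iW_i(t)\delta_{Z_i}$ is a version of the conditional law of $\tilde\mu$ given $T=t$.

Now let $\mathbf X$ be a finite or infinite vector of nonnegative random variables with finite sum $S$. A *test function* is a bounded, continuous, increasing function of finitely many coordinates. We say that $\mathbf X$ has *Efron's property* if, for every test function φ, $\mathbb{E}[\varphi(\mathbf X)\,|\,S]$ is almost surely an increasing function of $S$. We use three facts.

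**(E1)** Efron's property holds if and only if, for all $s<s'$ in a set of full measure for $S$, the conditional laws given $S=s$ and $S=s'$ have an ordered coupling. It is preserved under convergence in distribution of $(\mathbf X,S)$. This is Lemma A.1.

**(E2)** A pair has Efron's property as soon as each coordinate is stochastically increasing in the sum. Indeed, if $a_s$ is the conditional quantile function of $X_1$, then $v\mapsto s-a_s(1-v)$ agrees almost everywhere with that of $X_2$. Hence $(a_s(U),s-a_s(U))$, with $U$ uniform, gives ordered couplings.

**(E3)** If $X_1,\dots,X_k$ are independent and every subvector has Efron's property, then for almost every value of $S$ their conditional law is *negatively associated*: bounded increasing functions of disjoint sets of coordinates have nonpositive covariance. This is Theorem 2.6 in Joag-Dev and Proschan [12].

## 3. Efron's property beyond log-concavity

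We call a density *regular* in either of two settings. In the discrete setting it is a strictly positive mass function on $\Lambda=\{0,1,\dots\}$. In the continuous setting it is a strictly positive continuous density on $\Lambda=(0,\infty)$.

The convolution of two regular densities is positive and continuous on Λ, as one sees by splitting the integral at its midpoint. By Scheffé's lemma, the usual conditional law of an independent pair given its sum $s$ is then continuous in $s$. So if the pair has Efron's property, the couplings in (E1) exist for all $s<s'$ in Λ.

The first theorem reduces the problem to pairs. The idea of using an order-preserving reversible dynamics is due to Liggett [15]. Here the dynamics resamples two coordinates given their sum.

**Theorem 1.** *Let $X_1,\dots,X_k$ be independent, with possibly different regular densities on the same Λ. If every pair $(X_i,X_j)$, $i<j$, has Efron's property, then so does $(X_1,\dots,X_k)$.*

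*Proof.* On the $L^2$ space of the law of $\mathbf X$, let $\Pi_{ij}$ be the conditional expectation given $X_i+X_j$ and $(X_l)_{l\ne i,j}$. It acts by integrating the coordinates $i,j$ against their conditional law given their sum. By the ordered couplings, it maps bounded increasing Borel functions on $\Lambda^k$ to functions of the same kind. So does the average Π of the $\Pi_{ij}$.

The operator Π is self-adjoint and $0\le\Pi\le I$. By the spectral theorem, for a test function φ the sequence $\Pi^m\varphi$ converges in $L^2$ to a bounded function $\varphi_\infty$ fixed by Π. Since $\langle\varphi_\infty,(I-\Pi)\varphi_\infty\rangle$ is the average of the numbers $\|(I-\Pi_{ij})\varphi_\infty\|^2$, every $\Pi_{ij}$ fixes $\varphi_\infty$.

In the discrete setting this says that $\varphi_\infty$ is unchanged when a unit moves between two coordinates. In the continuous setting it gives $(\partial_i-\partial_j)\varphi_\infty=0$ on $\Lambda^k$ in the sense of distributions. The level sets of the sum are connected, so in both settings $\varphi_\infty=g(S)$ almost surely for some $g$. As Π preserves conditional expectations given $S$, we have $g(S)=\mathbb{E}[\varphi(\mathbf X)\,|\,S]$.

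A subsequence of the increasing functions $\Pi^m\varphi$ converges to $g(x_1+\dots+x_k)$ outside a null set $N$. In the discrete setting $N$ is empty, so $g$ is increasing. In the continuous setting, Fubini's theorem gives a point $w$ of the open unit simplex such that $sw\notin N$ for almost every $s>0$. Hence $g$ is increasing outside a null set. □

The next theorem gives the obstruction, with no regularity assumption. It starts from the event that all but one of the variables are small, which Rafferty et al. [19] also used. Its last step is in the spirit of Carlen et al. [3], and a similar moment condition arises in the risk-sharing problem of [24].

**Theorem 2.** *Let $X\geq0$ be heavy-tailed. If, for some $k\ge2$, $k$ independent copies of $X$ have Efron's property, then $1-\mathbb{E}e^{-\lambda X}\ge c\sqrt\lambda$ for some $c>0$ and all $\lambda\in(0,1]$. In particular $\mathbb{E}\sqrt X=\infty$.*

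*Proof.* After subtracting a constant we may assume that the support of $X$ starts at $0$. Let $F$ and $F_k$ be the laws of $X$ and $S$, with tails $\bar F$ and $\bar F_k$.

The event $B_\varepsilon=\{X_2,\dots,X_k\le\varepsilon\}$ has positive probability, and by (E1) its conditional probability given $S$ is decreasing in $S$. Thus, for every continuous $\chi\ge0$ vanishing on $(s,\infty)$,

$$\mathbb{E}[\chi(S)\,|\,B_\varepsilon]\,\bar F_k(s)\ge \mathbb{P}(S>s\,|\,B_\varepsilon)\,\mathbb{E}\chi(S)\ge\bar F(s)\,\mathbb{E}\chi(S).$$

Let $\varepsilon\to0$ and then $s\to\infty$. This gives the inequality of measures $F_k\le\ell F$, provided $\ell=\liminf_{s\to\infty}\bar F_k(s)/\bar F(s)$ is finite.

We claim that $\ell\le k$. For $k=2$ this is due to Foss and Korshunov [7], and we include a short proof for all $k$. Suppose that $\bar F_k\ge(k+\delta)\bar F$ on $[s_0,\infty)$ for some $\delta>0$, and fix $\eta>0$. Since $X$ is heavy-tailed, for each $\lambda>0$ there is $b$ such that $e_\lambda(x)=e^{\lambda\min(x,b)}-1$ satisfies $\mathbb{E}e_\lambda(X)=\eta$. From $1+e_\lambda(S)\le\prod_i(1+e_\lambda(X_i))$ we obtain

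$$(1+\eta)^k-1\ge\int_0^\infty\bar F_k\,de_\lambda\ge(k+\delta)\big(\eta-(e^{\lambda s_0}-1)\big).$$

Letting $\lambda\to0$, dividing by η and letting $\eta\to0$ gives a contradiction.

Therefore $\nu=kF-F_k$ is a nonnegative measure. With $\vartheta(\lambda)=1-\mathbb{E}e^{-\lambda X}\in(0,1)$,

$$\int(1-e^{-\lambda x})\,\nu(dx)=k\vartheta(\lambda)-1+(1-\vartheta(\lambda))^k\le\binom k2\vartheta(\lambda)^2.$$

The middle expression is strictly positive for $\lambda>0$. The left side is concave in λ and vanishes at $0$, so on $(0,1]$ it is at least a positive multiple of λ. This proves the first assertion. The second follows from $\mathbb{E}\sqrt X=(2\sqrt\pi)^{-1}\int_0^\infty\vartheta(\lambda)\lambda^{-3/2}d\lambda$. □

We now prove the converse under log-concavity on the logarithmic scale. The proof uses the polynomial $3x^2-2x^3$, which is the limiting rule by which a uniform binary tree shares a new leaf between its two subtrees. See Luczak and Winkler [16] and Caraceni et al. [2].

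**Theorem 3.** *Let $X>0$ be such that $\log X$ has a log-concave density and $\mathbb{E}\sqrt X=\infty$. Then any finite number of independent copies of $X$ have Efron's property.*

*Proof.* Let $f$ be the density of $X$, which is positive on an interval $(x_0,\infty)$ and vanishes to its left. Put $u(x)=-xf'(x)/f(x)$ on this interval, using the right derivative, and $u=-\infty$ on $(0,x_0]$. The first assumption says that $u$ is increasing. The second then forces $u\le3/2$, since otherwise $f(x)=O(x^{-3/2-\delta})$ for some $\delta>0$.

*Reduction.* The functions $u_n(x)=n\int_0^{1/n}\max(u(xe^v),-n)\,dv$ are bounded, continuous, increasing and at most $3/2$. For a fixed $x_1>x_0$, the functions $f(x_1)\exp(-\int_{x_1}^xu_n(z)dz/z)$ converge to $f$ almost everywhere. Integrability of $f$ implies that $u$ takes values both below and above $1$. Hence, uniformly in large $n$, $u_n\le1-\delta$ near $0$ and $u_n\ge1+\delta$ near infinity, and the convergence holds in $L^1$ by domination.

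By (E1) we may therefore assume that $u$ is bounded and continuous. Then $f$ is regular and $C^1$, and $xf(x)\to0$ as $x\to0$. By Theorem 1 and (E2), it suffices to prove that $\mathbb{P}(X_1>c\,|\,X_1+X_2=s)$ is increasing in $s$ for each $c>0$. This function is continuous and vanishes for $s\le c$. We treat the ranges $s>2c$ and $c<s<2c$ separately.

*A differentiation formula.* Write $y=s-x$ and $w(x)=f(x)f(y)$. Let $\alpha(s)<\beta(s)<s$ be affine in $s$, with α positive or identically zero. For $H(s)=\int_\alpha^\beta w\,dx$ put $\kappa(H)=-H'/H$, and let $\langle\cdot\rangle$ denote the average over $(\alpha,\beta)$ with weight $w$. Let $p$ be a $C^1$ function of $x$ with $p(\alpha)\ge\alpha'$ and $p(\beta)\le\beta'$, and with $p(0)=0$ if $\alpha\equiv0$. Then

$$\kappa(H)\le\Big\langle p\,\frac{u(x)}x+(1-p)\frac{u(y)}y-p'\Big\rangle,\tag{4}$$

with equality if $p(\alpha)=\alpha'$ and $p(\beta)=\beta'$. Indeed, by Leibniz's rule,

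$$H'=\beta'w(\beta)-\alpha'w(\alpha)-\int_\alpha^\beta w\,\frac{u(y)}y\,dx,$$

where the term at α is absent if $\alpha\equiv0$. The boundary terms are at least $\int_\alpha^\beta(pw)'dx$, and $w'=w\,(u(y)/y-u(x)/x)$. This gives (4).

The polynomial $p_*(x)=3(x/s)^2-2(x/s)^3$ takes values in $[0,1]$ on $[0,s]$ and satisfies

$$\frac{p_*}x+\frac{1-p_*}y=\frac1s+\frac{4xy}{s^3},\qquad p_*'=\frac{6xy}{s^3}.$$

Consequently, whenever $u(x),u(y)\le b\le3/2$,

$$p_*\frac{u(x)}x+(1-p_*)\frac{u(y)}y-p_*'\le\frac bs+(4b-6)\frac{xy}{s^3}\le\frac bs.\tag{5}$$

Applying (4) and (5) to $f*f=2\int_0^{s/2}w\,dx$ gives

$$\kappa(f*f)\le\frac3{2s}.\tag{6}$$

*The range $s>2c$.* Put $L=\int_0^cw\,dx$ and $M=\int_c^{s-c}w\,dx$. The conditional probability of $\{X_1\le c\}$ is $L/(2L+M)$, so we need $\kappa(L)\ge\kappa(M)$. Let $b=u(s-c)$. The equality case of (4) with $p=0$ gives

$$\kappa(L)\geq\langle b/y\rangle\ge\min\{b/s,\;b/(s-c)\}.$$

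In the integral $M$ both $x$ and $y$ are at most $s-c$, so $u(x),u(y)\le b$. Now (4) gives $\kappa(M)\le b/s$ with $p=p_*$. If $b<0$ it also gives $\kappa(M)\le b/(s-c)$ with $p=0$. Thus $\kappa(L)\ge\kappa(M)$ for either sign of $b$.

*The range $c<s<2c$.* Put $a=s-c<s/2$, $L=\int_0^aw\,dx$ and $M=\int_a^cw\,dx$. By symmetry the conditional probability of $\{X_1>c\}$ is $L/(2L+M)$, so now we need $\kappa(L)\le\kappa(M)$. Let $b=u(a)$.

For $L$ we take $p=x/a$ in (4), and use $u(x)\le b$, $u(y)\le3/2$ and $0\le1-x/a\le y/s$. For $M$ we take $p=(c-x)/(c-a)$, which is an equality case, and use $u(x),u(y)\ge b$. The results are

$$\kappa(L)\le\frac{b-1}a+\frac3{2s},\qquad \kappa(M)\ge\frac1s+\min\Big\{\frac bs,\frac ba\Big\}.$$

If $b<0$, then $\kappa(L)\le b/a-1/(2s)<\kappa(M)$. If $0\le b<1/2$, then $\kappa(L)\le1/(2s)<\kappa(M)$. If $b\ge1/2$, then $\kappa(M)\ge3/(2s)\ge\kappa(f*f)$ by (6). Since $f*f=2L+M$, the number $\kappa(f*f)$ is a strict convex combination of $\kappa(L)$ and $\kappa(M)$, and again $\kappa(L)\le\kappa(M)$. □

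**Example 1.** The Pareto, Fréchet, Burr, inverse Gamma and Beta prime distributions are log-concave on the logarithmic scale. If the tail is of order $x^{-\alpha}$, then $k\ge2$ copies have Efron's property exactly when $\alpha\le1/2$. In that case they are negatively associated given their sum. Lognormal variables and heavy-tailed Weibull variables never have the property.

For lattice distributions and Lévy densities a second condition is convenient, which is unaffected by exponential tilting. Call a regular density $f$ *concave-convex* if, for some $m\in\Lambda\cup\{0,\infty\}$, $\log f$ is concave on $\Lambda\cap[0,m]$ and convex on $\Lambda\cap[m,\infty)$. This includes both log-concave and log-convex densities. In the continuous and discrete settings, respectively, put

$$\gamma(x)=x^{-3/2},\qquad\qquad\gamma(n)=\frac{\Gamma(n-1/2)}{2\sqrt\pi\,n!}\quad(n\geq1).$$

For log-convex mass functions, part (i) below is close to criteria in [15], [19] and [5], and we claim no novelty for that case.

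**Theorem 4.** *Let $f$ be a regular concave-convex density.*

*(i) Independent variables with density $f$, in any finite number, have Efron's property if and only if $(f*f)/f$ is increasing on Λ.*

*(ii) This is the case if $f/\gamma$ is log-concave on $\Lambda\setminus\{0\}$.*

*Proof.* (i) For two variables, $\mathbb{P}(X_1\le\varepsilon\,|\,S=s)/\mathbb{P}(X_1\le\varepsilon)$ tends to $f(s)/(f*f)(s)$ as $\varepsilon\downarrow0$. This proves necessity.

For sufficiency fix $s\in\Lambda$ and $\delta>0$, with $\delta=1$ in the discrete setting. The function $r(y)=f(y+\delta)/f(y)$ is first decreasing and then increasing. In the discrete setting this is immediate. In the continuous setting, $(\log r)'(y)=(\log f)'(y+\delta)-(\log f)'(y)$ is nonpositive for $y<m-\delta$, increasing for $m-\delta<y<m$, and nonnegative for $y>m$.

Put $c=(f*f)(s+\delta)/(f*f)(s)$. By hypothesis $r(s)\le c$, so $\{y\in\Lambda:y\le s,\ r(y)\le c\}$ is an interval containing $s$. The conditional density of $X_1$ given $S=s+\delta$, divided by that given $S=s$, equals $r(s-x)/c$ on the support of the latter. So the first density lies below the second up to some point and above it afterwards. This implies stochastic domination, and (E2) and Theorem 1 complete the proof.

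(ii) Put $\ell=f/\gamma$. By log-concavity, $K(x,y)=\ell(x)\ell(y)/\ell(x+y)$ is increasing in both arguments. In the continuous setting define

$$\xi(x,y)=2\sqrt{\frac{x}{y(x+y)}}-2\sqrt{\frac{y}{x(x+y)}}.$$

This function is strictly increasing in $x$ and strictly decreasing in $y$. On the segment $x+y=s$ it runs through $\mathbb R$, with $d\xi=(s/xy)^{3/2}dx$. Therefore

$$\frac{(f*f)(s)}{f(s)}=\int_{\mathbb R}K\big(x(s,\xi),y(s,\xi)\big)\,d\xi.$$

For fixed ξ both $x(s,\xi)$ and $y(s,\xi)$ increase with $s$, and hence so does the integral.

In the discrete setting, γ is the mass function with generating function $1-\sqrt{1-z}$, whence $(\gamma*\gamma)(n)=2\gamma(n)$ for $n\ge2$. The shift $\gamma_0(n)=\gamma(n+1)$ is regular and log-convex, and $(\gamma_0*\gamma_0)(n)/\gamma_0(n)=(2n+1)/(n+2)$ is increasing. By (i), two independent variables $Y_1,Y_2$ with law γ have Efron's property. The ratio $(f*f)/f$ equals $f(0)$ at $0$ and $2f(0)$ at $1$. At $n\ge2$ it equals

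$$2f(0)+2\,\mathbb{E}[K(Y_1,Y_2)\,|\,Y_1+Y_2=n].$$

It is therefore increasing. □

Part (ii) contains Efron's theorem for identically distributed variables with a regular density, since γ is log-convex. By Theorem 2 applied to $f(x)\propto(1+x)^{-b}$, the exponent $3/2$ in $\gamma(x)$ cannot be increased.

**Example 2.** Let $f(n)\propto\max(n,1)^{-b}$ with $b>1$, as in Rafferty et al. [19]. This mass function is concave-convex. For real $n\ge1$, the ratios $f(n+1)/f(n)$ and $\gamma(n+1)/\gamma(n)$ have logarithmic derivatives

$$\frac b{n(n+1)}\qquad\text{and}\qquad\frac{3/2}{(n-1/2)(n+1)}.\tag{7}$$

So $f/\gamma$ is log-concave for $b\le3/2$. Together with Theorem 2, this shows that the canonical measures on $k\ge2$ sites are ordered in the number of particles exactly when $b\le3/2$.

## 4. The threshold σ = 1/2 for Poisson-Kingman models

We first pass from finitely many variables to the jumps of a completely random measure.

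**Theorem 5.** *Let ρ be a Lévy density.*

*(i) If $\rho(x)$ is log-convex and $x^{3/2}\rho(x)$ is log-concave, then $(J_i)_{i\ge1}$ has Efron's property. Moreover, for each finite measurable partition $A_1,\dots,A_d$, the masses $\tilde\mu(A_j)$ are negatively associated given $T=t$, for almost every $t$.*

*(ii) If $(J_i)_{i\ge1}$ has Efron's property and $T$ is heavy-tailed, then $\int_1^\infty\sqrt x\,\rho(x)dx=\infty$.*

*In particular, the σ-stable jumps have Efron's property if and only if $\sigma\le1/2$.*

*Proof.* (i) Put $\bar\rho(x)=\int_x^\infty\rho$ and $\varepsilon_k=\bar\rho^{-1}(k)$. The density $\rho(x+\varepsilon_k)/k$ is regular and log-convex. Its product with $x^{3/2}$ is log-concave, because $x/(x+\varepsilon_k)$ is log-concave. By Theorem 4, $k$ independent variables with this density have Efron's property. The property persists after adding $\varepsilon_k$ to each variable, ranking them, and appending zeros.

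The first $k$ entries of the resulting sequence are distributed as $(\bar\rho^{-1}(k\Gamma_i/\Gamma_{k+1}))_{i\le k}$, where the $\Gamma_i$ are the points of a unit Poisson process. As $k\to\infty$ these entries converge almost surely to $(\bar\rho^{-1}(\Gamma_i))_{i\geq1}$, which has the law of $(J_i)_{i\geq1}$. The sums converge as well, since the entries are eventually dominated by the summable sequence $\bar\rho^{-1}(\Gamma_i/2)$. Thus (E1) gives Efron's property.

For fixed locations, $(\tilde\mu(A_j))_{j\le d}$ is an increasing function of the jumps with the same sum. The locations are independent of the jumps, so this vector inherits the ordered couplings. The same argument applies to each subvector, because the restriction of $\tilde\mu$ to a set $A$ with $\mathcal P_0(A)>0$ has Lévy density $\mathcal P_0(A)\rho$. Now (E3) gives negative association.

(ii) If $\mathcal P_0(A)=1/2$, the i.i.d. heavy-tailed pair $(\tilde\mu(A),\tilde\mu(A^c))$ inherits Efron's property in the same way. Theorem 2 gives $\mathbb{E}\sqrt{\tilde\mu(A)}=\infty$. This is equivalent to the stated condition by the moment criterion for infinitely divisible laws, Theorem 25.3 in Sato [20]. □

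In the stable case the stick-breaking construction (3) realizes the coupling for all values of the total mass at once. It also locates the point at which monotonicity is lost when $\sigma>1/2$. Define

$$g_\sigma(t)=t^{1+\sigma}f_\sigma(t),\qquad t_\sigma=\sup\{t\geq0: g_\sigma\text{ is increasing on }(0,t)\}.$$

For $\sigma=1/2$, the monotonicity in the next theorem can be read from the explicit formula of Aldous and Pitman [1].

**Theorem 6.** *Let $\sigma\in(0,1)$. Then $t_\sigma>0$, and $t_\sigma=\infty$ if and only if $\sigma\le1/2$. For $\tau\in(0,\infty]$ the following are equivalent:*

*(a) $\tau\le t_\sigma$;*

*(b) almost surely, all the functions $W_i$, $R_i$ and $V_i$ in (3) are increasing on $(0,\tau)$;*

*(c) for all $0<t<t'<\tau$, the laws of $\tilde\mu_t$ and $\tilde\mu_{t'}$ have a coupling in which the first measure is dominated by the second.*

*Proof.* Put $u(t)=-tf_\sigma'(t)/f_\sigma(t)$. By Lemma A.2, $u$ is increasing near $0$ and $u(0+)=-\infty$. Since $tg_\sigma'/g_\sigma=1+\sigma-u$, we have $t_\sigma>0$.

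Assume (a). By (2), the density of $R_1(t)$ at $y\in(0,t)$ is

$$\frac{\sigma(1-y/t)^{-\sigma}f_\sigma(y)}{\Gamma(1-\sigma)\,g_\sigma(t)},\tag{8}$$

which decreases in $t\in(y,\tau)$. Hence the quantiles of this law increase with $t$. As $R_1(t)$ is the quantile of order $1-U_1$, it is increasing on $(0,\tau)$. By composition, so is every $R_i$. For almost every $t$ we have $R_i(t)\to0$ almost surely as $i\to\infty$, and monotonicity extends this to every $t<\tau$.

We next show that $u$ is increasing on $(0,\tau)$. Since (2) integrates to one,

$$t^\sigma f_\sigma(t)=\frac\sigma{\Gamma(1-\sigma)}\int_0^1v^{-\sigma}f_\sigma(t(1-v))\,dv.$$

Logarithmic differentiation gives $u(t)=\sigma+\mathbb{E}\,u(R_1(t))$. As $u$ is bounded above on bounded intervals, we may iterate and obtain $u(t)=i\sigma+\mathbb{E}\,u(R_i(t))$ for all $i$.

Let $t<t'<\tau$. Choose $\delta<t'$ such that $u$ is increasing on $(0,\delta]$, and put $C=\sup_{(0,t']}u-\inf_{[\delta,t']}u<\infty$. Using $R_i(t)\le R_i(t')$, we find

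$$u(t')-u(t)=\mathbb{E}[u(R_i(t'))-u(R_i(t))]\ge-C\,\mathbb{P}(R_i(t')>\delta).$$

The right side tends to $0$, so $u(t')\geq u(t)$.

The likelihood ratio of $V_1(t')$ with respect to $V_1(t)$ is proportional to

$$\frac{f_\sigma(t'(1-v))}{f_\sigma(t(1-v))}=\exp\Big(-\int_t^{t'}u(z(1-v))\frac{dz}z\Big),$$

which is therefore increasing in $v$. So the quantiles $q_t(\cdot)/t$ increase with $t\in(0,\tau)$. Since $R_{i-1}$ is increasing, so are $V_i$ and $W_i=V_iR_{i-1}$. This proves (b), which clearly implies (c).

Assume (c). Let $\mathcal P_0(A)=a\in(0,1)$, and let $f^{(a)}(x)=a^{-1/\sigma}f_\sigma(a^{-1/\sigma}x)$ be the density of $\tilde\mu(A)$. For almost every $t$, the variable $\tilde\mu_t(A^c)$ has density $f^{(1-a)}(x)f^{(a)}(t-x)/f_\sigma(t)$. Hence

$$\lim_{\varepsilon\downarrow0}\frac{\mathbb{P}(\tilde\mu_t(A^c)\le\varepsilon)}{\mathbb{P}(\tilde\mu(A^c)\le\varepsilon)}=\frac{f^{(a)}(t)}{f_\sigma(t)}.$$

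By (c) and continuity, the right side is decreasing on $(0,\tau)$. As $a\to0$ we have $f^{(a)}(t)/a\to\rho_\sigma(t)$. So $\rho_\sigma/f_\sigma$ is decreasing on $(0,\tau)$, which is (a).

This last argument needs couplings only for $t,t'$ outside a null set. For $\sigma\le1/2$ they are provided by Theorem 5, so $t_\sigma=\infty$. Conversely, if $t_\sigma=\infty$, then ranking the $W_i(t)$ shows that the jumps have Efron's property, and Theorem 5 gives $\sigma\le1/2$. □

For $\sigma\le1/2$, the monotonicity of $u$ obtained along the way is a theorem of Simon [22]. For $\sigma>1/2$ the critical mass has a simple meaning. The function $s\mapsto g_\sigma(s^{-1/\sigma})/\sigma$ is the Mittag-Leffler density of the σ-diversity $T_\sigma^{-\sigma}$. It is unimodal, being proportional to the restriction of a $1/\sigma$-stable density to the half-line (Zolotarev [23]). So $t_\sigma^{-\sigma}$ is its mode.

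The threshold is also visible in finite samples, with no conditioning on the total mass. Let $K_n$ be the number of distinct values in a sample of size $n$ from $\tilde P_{\sigma,h}$, and let $N_1,\dots,N_{K_n}$ be their frequencies in uniformly random order.

**Theorem 7.** *For every $\sigma\in(0,1)$, every $h$ and every $k\ge2$, the law of $(N_1,\dots,N_k)$ given $K_n=k$ is stochastically increasing in $n\ge k$ if and only if $\sigma\le1/2$. When $\sigma\le1/2$ it is also negatively associated.*

*Proof.* By the Gibbs form of the partition (Gnedin and Pitman [8]), this law is proportional to $\prod_i\Gamma(n_i-\sigma)/n_i!$ on the compositions of $n$ into $k$ parts. Thus the $N_i-1$ are distributed as i.i.d. variables with mass function $f(j)\propto\Gamma(j+1-\sigma)/(j+1)!$, conditioned to have sum $n-k$.

The ratio $f(j+1)/f(j)=(j+1-\sigma)/(j+2)$ has logarithmic derivative

$$\frac{1+\sigma}{(j+1-\sigma)(j+2)}>0,$$

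so $f$ is log-convex. If $\sigma\le1/2$, comparison with (7) shows that $f/\gamma$ is log-concave, and Theorem 4 and (E3) apply. If $\sigma>1/2$, then $f(j)$ is of order $j^{-1-\sigma}$, so $f$ is heavy-tailed with a finite moment of order $1/2$. Theorem 2 then excludes Efron's property. □

Finally we determine the range of the representation (1). By (3) it suffices to treat the first stick. Write $G_a$ and $B_{a,b}$ for Gamma and Beta variables. For $\sigma<1/2$ put $L=T_{2\sigma}^2/(4B_{1/2,1/2-\sigma})$, with independent factors, and for $\sigma=1/2$ put $L=1/4$. Let $L_t$ have the law of $L$ tilted by $e^{-L/t}$. The positive half of the next theorem uses a known type of Gamma mixture identity for stable laws. See Jedidi and Simon [11].

**Theorem 8.** *Let $t>0$. For every real $\sigma\in(0,1/2]$, $V_1(t)$ has the law of $X/(X+Y)$ with independent $X=1/L_t$ and $Y=1/(tG_{1-\sigma})$. For $\sigma\in(1/2,1)$ it has no representation (1) with $X>0$ and $Y$ an independent inverse Gamma variable, whatever the law of $X$ and the parameters of $Y$.*

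*Proof.* By (2), the odds $V_1(t)/(1-V_1(t))$ have density proportional to

$$r^{-\sigma}(1+r)^{\sigma-2}f_\sigma\big(t/(1+r)\big),\qquad r>0.\tag{9}$$

Let $\sigma\le1/2$. Laplace transforms show that $T_\sigma\overset d=T_{2\sigma}^2/(4G_{1/2})$, where $T_1=1$. The Beta-Gamma identity then gives $T_\sigma\overset d=L/G_{1-\sigma}$, all factors being independent. Hence $f_\sigma(y)\propto y^{\sigma-2}\,\mathbb{E}[L^{1-\sigma}e^{-L/y}]$, and (9) is proportional to

$$\mathbb{E}\big[e^{-L/t}\,L^{1-\sigma}r^{-\sigma}e^{-Lr/t}\big].$$

Up to a constant, this is the density of $tG_{1-\sigma}/L_t=X/Y$.

Let $\sigma>1/2$. The odds equal $t/R_1(t)-1$. Since $\sigma/(1-\sigma)>1$, (8) and Lemma A.2 show that they have exponential moments of all orders. Under (1) they would be the product of a Gamma variable and an independent positive variable, whose exponential moments of large order are infinite. □

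## 5. Discussion

The restriction $\sigma\le1/2$ in Favaro et al. [6] reflects a change in the models themselves, whereas the rationality of σ is not needed. By Theorem 2, the loss of monotonicity is not special to stable laws: it occurs for every heavy-tailed distribution with a finite moment of order $1/2$.

Two consequences hold for $\sigma\le1/2$ and every $h$. First, suppose that the total mass is stochastically smaller under $h$ than under $h'$. Theorem 6 then builds both priors on one probability space so that every stick-breaking variable is smaller under $h$. Any tail bound for the truncation error $\prod_{i\le m}(1-V_i)$ under $h$ therefore holds under $h'$. Second, by Theorem 7, given $K_n=k$ the number of clusters of size at most $r$ is a sum of $k$ negatively associated indicators. It deviates from its conditional mean by $x$ or more with probability at most $2e^{-2x^2/k}$, uniformly in $n$, $r$ and $h$.

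Two problems remain open. The condition $\mathbb{E}\sqrt X=\infty$ is not sufficient without some assumption on the shape of the distribution, since making $f(2)$ small destroys the monotonicity of $(f*f)/f$ without changing the tail of a mass function. We do not know a single natural condition containing those of Theorems 3 and 4. Also, negative association has been obtained here only as a consequence of Efron's property. Our results do not decide whether the cluster sizes remain negatively associated for some $\sigma>1/2$.

## Appendix

**Lemma A.1.** *The following are equivalent:*

*(a) $\mathbf X$ has Efron's property;*

*(b) for every test function φ and all disjoint bounded intervals $I<I'$ whose endpoints are not atoms of $S$,*

$$\mathbb{E}[\varphi(\mathbf X);S\in I]\,\mathbb{P}(S\in I')\le \mathbb{E}[\varphi(\mathbf X);S\in I']\,\mathbb{P}(S\in I);$$

*(c) the conditional laws $Q_s$ of $\mathbf X$ given $S=s$ have ordered couplings for all $s<s'$ in a set of full measure for $S$.*

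*Moreover, Efron's property is preserved under convergence in distribution of $(\mathbf X,S)$.*

*Proof.* Clearly (c) implies (a), and (a) implies the inequality in (b) for all disjoint intervals $I<I'$.

Assume (b). Shift the dyadic partitions of $\mathbb R$ so that no endpoint is an atom of $S$. Let $Q^n_s$ be the law of $\mathbf X$ given that $S$ lies in the interval of generation $n$ containing $s$. Martingale convergence, applied to a countable convergence-determining class, shows that $Q_s^n\to Q_s$ weakly for $s$ in a set $D$ of full measure. For $s<s'$ in $D$, (b) gives $Q_s\varphi\le Q_{s'}\varphi$ for all test functions. By Strassen's theorem, this inequality is equivalent to the existence of an ordered coupling, also on countable products. See Kamae et al. [13].

The last assertion holds because the inequality in (b) passes to the limit. □

**Lemma A.2.** *Let $\beta=\sigma/(1-\sigma)$. The function $u(t)=-tf_\sigma'(t)/f_\sigma(t)$ is increasing near $0$, with $u(0+)=-\infty$. Moreover, $f_\sigma(t)\le Ct^{-1-\beta}e^{-a_0t^{-\beta}}$ on $(0,1]$ for some $C,a_0>0$.*

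*Proof.* With $z=t^{-\beta}$, the representation of Kanter [14] reads

$$f_\sigma(t)=\frac\beta\pi\,t^{-1-\beta}\int_0^\pi A(\theta)e^{-A(\theta)z}d\theta,\qquad A(\theta)=\Big(\frac{\sin^\sigma(\sigma\theta)\sin^{1-\sigma}((1-\sigma)\theta)}{\sin\theta}\Big)^{\frac1{1-\sigma}}.$$

Here $A$ is smooth and increasing on $[0,\pi)$, with $a_0=A(0)>0$. The bound on $f_\sigma$ follows from $e^{-Az}\le e^{-a_0(z-1)}e^{-A}$ for $z\ge1$.

Let $m(z)\geq a_0$ and $v(z)$ be the mean and variance of $A$ under the weight $Ae^{-Az}d\theta$. Then $u=1+\beta-\beta zm(z)$, so $u(0+)=-\infty$. Also $(zm)'=m-zv\ge a_0-zv$, so it remains to show that $zv(z)\to0$ as $z\to\infty$.

Since $A$ is Lipschitz near $0$, we have $\int Ae^{-(A-a_0)z}d\theta\ge c/z$ for $z\geq1$. The set where $A-a_0>z^{-2/3}$ contributes $O(e^{-z^{1/3}})$ to $\int A(A-a_0)^2e^{-(A-a_0)z}d\theta$. Hence $v(z)\le z^{-4/3}+O(ze^{-z^{1/3}})$, as required. □

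## References

[1] Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.*, **26**, 1703–1726.

[2] Caraceni, A., Curien, N. and Stephenson, R. (2024). Where do (random) trees grow leaves? Preprint.

[3] Carlen, E.A., Jauslin, I., Lieb, E.H. and Loss, M.P. (2021). On the convolution inequality $f\ge f\star f$. *Int. Math. Res. Not.*, 18604–18612.

[4] Efron, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, **36**, 272–279.

[5] Fajfrová, L., Gobron, T. and Saada, E. (2016). Invariant measures of mass migration processes. *Electron. J. Probab.*, **21**. arXiv:1507.00778.

[6] Favaro, S., Lomeli, M., Nipoti, B. and Teh, Y.W. (2014). On the stick-breaking representation of σ-stable Poisson-Kingman models. *Electron. J. Stat.*, **8**, 1063–1085.

[7] Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *Ann. Probab.*, **35**, 366–383.

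[8] Gnedin, A. and Pitman, J. (2005). Exchangeable Gibbs partitions and Stirling triangles. *Zap. Nauchn. Sem. POMI*, **325**, 83–102.

[9] Ishwaran, H. and James, L.F. (2001). Gibbs sampling methods for stick-breaking priors. *J. Amer. Statist. Assoc.*, **96**, 161–173.

[10] James, L.F. (2013). Stick-breaking PG(α, ζ)-generalized Gamma processes. Preprint arXiv:1308.6570.

[11] Jedidi, W. and Simon, T. (2013). Further examples of GGC and HCM densities. *Bernoulli*, **19**, 1818–1838.

[12] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, **11**, 286–295.

[13] Kamae, T., Krengel, U. and O'Brien, G.L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.*, **5**, 899–912.

[14] Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. *Ann. Probab.*, **3**, 697–707.

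[15] Liggett, T.M. (2000). Monotonicity of conditional distributions and growth models on trees. *Ann. Probab.*, **28**, 1645–1665.

[16] Luczak, M. and Winkler, P. (2004). Building uniformly random subtrees. *Random Structures Algorithms*, **24**, 420–443.

[17] Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields*, **92**, 21–39.

[18] Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed*, IMS Lecture Notes Monograph Series **40**, 1–34.

[19] Rafferty, T., Chleboun, P. and Grosskinsky, S. (2018). Monotonicity and condensation in homogeneous stochastic particle systems. *Ann. Inst. Henri Poincaré Probab. Stat.*, **54**, 790–818.

[20] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

[21] Saumard, A. and Wellner, J.A. (2018). Efron's monotonicity property for measures on $\mathbb R^2$. *J. Multivariate Anal.*, **166**, 212–224.

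[22] Simon, T. (2011). Multiplicative strong unimodality for positive stable laws. *Proc. Amer. Math. Soc.*, **139**, 2587–2595.

[23] Zolotarev, V.M. (1986). *One-dimensional Stable Distributions*. American Mathematical Society.

[24] One pays for all: mutually beneficial risk sharing for infinite-mean losses (2026). Preprint arXiv:2612.09081.
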